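# The loop parameter of resummed mean-field inference is quantized

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resummed mean-field (RMF) approximation for the inverse Ising problem is the first order of an expansion in a parameter $\varepsilon$. This parameter is inserted in the Wetterich equation to connect mean-field theory ($\varepsilon=0$) to the exact model ($\varepsilon=1$). We ask which models lie in between. For Ising or Potts variables with any nonzero couplings between distinct sites, and real $\varepsilon\neq0$, we prove that the deformed equation has a classical solution on the whole range of magnetizations if and only if $1/\varepsilon$ is a positive integer. The obstruction is present at arbitrarily high temperature and involves no boundary condition. For Ising variables at zero magnetization, the allowed models form a monotone sequence, and the RMF entropy is an upper bound on the true entropy. We find the smallest single-site variance that makes this bound valid at all magnetizations. Finally, the Ising expansions diverge at least factorially for all magnetizations and almost all couplings or correlations. For two unmagnetized spins, the series for the free energy is not Borel summable.

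## I. Introduction

The inverse Ising problem consists in finding fields $h$ and couplings $J$ that reproduce the magnetizations $f_i$ and the connected correlations $c_{ij}$ of $N$ variables $\sigma_i=\pm1$. It arises in the analysis of neural recordings and, for Potts variables, of protein sequences [1]. Its solution is encoded in the Gibbs free energy and the entropy,

$$
\mathcal G[f,J]=\inf_h\big(\ln Z[h,J]-h\cdot f\big),\qquad
\mathcal S[f,c]=\inf_J\Big(\mathcal G[f,J]-\sum_{i<j}J_{ij}(f_if_j+c_{ij})\Big).
$$

Unless stated otherwise, $J$ is symmetric with zero diagonal. For independent spins the entropy is $\mathcal S_{\rm IM}[f]=\sum_i s(f_i)$, where $s(m)$ is the entropy of one spin of mean $m$. We write $L$ for the diagonal matrix with entries $L_i=1-f_i^2$.

Most analytical methods expand around independent spins, either in the couplings [2,3] or in the correlations [4,5]. Jacquin and Rançon [6] proposed to expand instead in a loop-counting parameter $\varepsilon$, which they place in the Wetterich equation [7]. In differential form, their free energy $g(\beta,f)=\mathcal G_\varepsilon[f,\beta J]$ is defined by

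$$
\partial_\beta g=\tfrac12 f\cdot Jf+\tfrac\varepsilon2\operatorname{Tr}(J\chi),\qquad
\chi=(-\nabla_f^2g)^{-1},\qquad g(0,f)=\mathcal S_{\rm IM}[f]. \tag{1}
$$

This gives naive mean-field theory at $\varepsilon=0$ and is exact at $\varepsilon=1$. The associated entropy is

$$
\mathcal S_\varepsilon[f,c]=\inf_J\Big(\mathcal G_\varepsilon[f,J]-\sum_{i<j}J_{ij}(f_if_j+\varepsilon c_{ij})\Big). \tag{2}
$$

In Ref. [6] both functions are assumed to be analytic in $\varepsilon$, and are expanded as

$$
\mathcal G_\varepsilon=\sum_{k\ge0}\varepsilon^k\mathcal G^{(k)},\qquad
\mathcal S_\varepsilon=\sum_{k\ge0}\varepsilon^k\mathcal S^{(k)}. \tag{3}
$$

The first correction is the sum of ring diagrams, $\mathcal G^{(1)}=-\frac12\ln\det(1-LJ)$.

It is convenient to write the resulting entropy with a general positive diagonal matrix $\Lambda$ in place of $L$. Let $\mathcal D_\Lambda$ be the set of couplings for which $\Lambda^{-1}-J$ is positive definite, and put

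$$
\mathcal R_\Lambda[f,c]=\mathcal S_{\rm IM}[f]+\min_{J\in\mathcal D_\Lambda}\Big(-\tfrac12\ln\det(1-\Lambda J)-\sum_{i<j}J_{ij}c_{ij}\Big). \tag{4}
$$

The RMF entropy is $\mathcal S^{\rm RMF}=\mathcal S^{(0)}+\mathcal S^{(1)}=\mathcal R_L$. The set $\mathcal D_\Lambda$ is bounded and convex, and the function to be minimized has a positive definite Hessian and diverges at the boundary. The minimizer therefore exists for every $c=(c_{ij})_{i<j}$, and it defines a diffeomorphism from $\mathbb R^{N(N-1)/2}$ onto $\mathcal D_\Lambda$.

This construction invites a question that, to our knowledge, has not been asked: what is the model at an intermediate value such as $\varepsilon=2/3$?

In this paper we show that there is none. Whatever the nonzero couplings, Eq. (1) can be solved on the whole range of magnetizations only for $\varepsilon=0$ and $\varepsilon=1,\frac12,\frac13,\dots$ The cause lies in the complex zeros of the partition function of a single spin. The same zeros make the expansions (3) diverge for almost all couplings and correlations. The RMF algorithm uses only the first order and is not invalidated by these results. Indeed, the discrete family that does exist shows that its entropy is a rigorous bound at zero magnetization.

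The paper is organized as follows. Section II proves the quantization of $\varepsilon$ for Ising variables, and Section III relates it to earlier work. Section IV gives the entropy bound. Section V extends the quantization to Potts and other bounded variables. Section VI treats the large orders of the expansion, and Section VII concludes. Two appendices contain the algebra needed in Section VI.

## II. Quantization of the loop parameter

By a *solution* on an open set $\mathcal O$ of magnetizations we mean a real function $g$ on $[0,\beta_0)\times\mathcal O$, for some $\beta_0>0$, such that $g$, $\partial_\beta g$, $\nabla_fg$ and $\nabla_f^2g$ are continuous, $\nabla_f^2g$ is invertible, and Eq. (1) holds. Nothing is required at the boundary of $\mathcal O$, and $g$ need not come from a probability measure.

**Theorem 1.** *Consider Ising variables. Let $J\neq0$ be symmetric with zero diagonal, and let $\varepsilon\ne0$ be real.*

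*(a) There is $\rho<1$, depending only on $J$, such that Eq. (1) has no solution on $(-\rho,\rho)^N$, however small $\beta_0$, unless $1/\varepsilon$ is a positive integer.*

*(b) If $\varepsilon=1/n$ with $n$ a positive integer, there is a solution on $(-1,1)^N$ for all $\beta\geq0$. It is the only one for which the field $-\nabla_fg(\beta,\cdot)$ takes all values in $\mathbb R^N$ at each $\beta$.*

The proof turns Eq. (1) into a linear equation, derives from it a bound on the initial condition, and shows that the bound is violated.

### A. Linearization

Fix $R>0$, set $\rho=\tanh(R+2)$, and suppose that $g$ is a solution on $(-\rho,\rho)^N$. Let $\mathcal K$ be the closed cube $|f_i|\le\tanh(R+1)$. For $|h|\le R$, define

$$
W(\beta,h)=\max_{f\in\mathcal K}\big(g(\beta,f)+h\cdot f\big).
$$

At $\beta=0$ the maximizer is $f_i=\tanh h_i$. By compactness, for all small $\beta$ the Hessian of $g$ is negative definite on $\mathcal K$ and the maximizer is interior for every $|h|\le R$. The envelope and inverse function theorems give $\nabla W=f$, $\nabla^2W=\chi$ and $\partial_\beta W=\partial_\beta g$. Hence

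$$
\partial_\beta W=\tfrac12\nabla W\cdot J\nabla W+\tfrac\varepsilon2\operatorname{Tr}(J\nabla^2W).
$$

Put $a=1/\varepsilon$, $t=|\varepsilon|\,\|J\|\,\beta$ and $A=\operatorname{sign}(\varepsilon)J/\|J\|$, where $\|\cdot\|$ is the operator norm. The Cole–Hopf transform $u=e^{aW}$ satisfies

$$
\partial_tu=\tfrac12\nabla\cdot A\nabla u,\qquad
u(0,h)=u_0(h)=\prod_iF(h_i),\qquad F(h)=(2\cosh h)^a. \tag{5}
$$

Since $A$ is nonzero and traceless, it has eigenvalues of both signs.

### B. A Gaussian estimate

Let $\gamma_\Sigma$ be the centered Gaussian density with covariance $\Sigma$, continued to complex arguments. A scalar subscript stands for a multiple of the identity. For real $h$ and $w=x+iy$,

$$
|\gamma_\Sigma(h-w)|=\gamma_\Sigma(h-x)\,e^{y\cdot\Sigma^{-1}y/2}. \tag{6}
$$

Thus $(\gamma_v*u_0)(w)$ is always $O(e^{|y|^2/2v})$ as $v\to0$. The existence of a solution improves the exponent in the directions where $A$ is negative.

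**Lemma 1.** *Let $A$ be a real symmetric $D\times D$ matrix with $\|A\|\le1$, let $0<\delta\le1$ and $r>0$, and put $R=3r+3$. Let $u_0$ be continuous on $\mathbb R^D$ with at most exponential growth. Suppose that $\partial_tu=\frac12\nabla\cdot A\nabla u$ has a classical solution on $[0,t_0]\times\{|h|\le R\}$ with initial value $u_0$, for some $t_0>0$. Then there are $C$ and $v_0>0$ such that*

$$
|(\gamma_v*u_0)(w)|\le C\exp\Big[\Big(1-\frac{\delta^2}8\Big)\frac{|y|^2}{2v}\Big] \tag{7}
$$

*for all $0<v\le v_0$ and all $w=x+iy$ with $|w|\le r$ and $y\cdot Ay\le-\delta|y|^2$.*

*Proof.* If $\partial_t\varphi=-\frac12\nabla\cdot A\nabla\varphi$ and $\theta$ is a smooth cutoff, integration by parts gives

$$
\frac d{dt}\int\theta u\varphi\,dh=\int u\,\Big[\tfrac12(\nabla\cdot A\nabla\theta)\,\varphi+\nabla\theta\cdot A\nabla\varphi\Big]dh. \tag{8}
$$

Take $0\le\theta\le1$, supported in $|h|<R$ and equal to $1$ for $|h|\le3r+2$. As test function take

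$$
\varphi_t(h)=\gamma_{v-tA}(h-w),\qquad t=\tau v,\qquad 0\le\tau\le\delta/4,
$$

with $v$ small enough that $v\delta/4\le t_0$. In this range $\frac12\preceq(1-\tau A)^{-1}\preceq1+\tau A+2\tau^2$, so that

$$
y\cdot(1-\tau A)^{-1}y\le(1-\tau\delta/2)\,|y|^2. \tag{9}
$$

For $|h|\ge3r+2$ we have $\frac12|h-x|^2-|y|^2\ge2$. By Eqs. (6) and (9), on the support of $\nabla\theta$ both $\varphi_t$ and $\nabla\varphi_t$ are bounded by a power of $1/v$ times $e^{-1/v}$. Since $u$ is bounded, the right side of Eq. (8) is bounded uniformly in $v$, $t$ and $w$.

In the region $|h|\ge3r+2$ we also have $|\varphi_0(h)|\le2^{D/2}\gamma_{2v}(h-x)$, so $\int(1-\theta)u_0\varphi_0$ is bounded. With $T=v\delta/4$, it follows that

$$
|(\gamma_v*u_0)(w)|\le C+C\int|\varphi_T|\,dh .
$$

Equations (6) and (9), at $\tau=\delta/4$, bound the last integral by the exponential in Eq. (7). ∎

### C. Proof of Theorem 1

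*Part (a).* Suppose that $a$ is not a positive integer, and let $U_v=\gamma_v*F$. We claim that for real $y$ with $|y|>\pi$,

$$
\lim_{v\to0}\,2v\ln|U_v(iy)|=(|y|-\pi/2)^2. \tag{10}
$$

By symmetry take $y>\pi$. In

$$
U_v(iy)=(2\pi v)^{-1/2}\int e^{-(h-iy)^2/2v}(2\cosh h)^a\,dh,
$$

move the contour up to $\operatorname{Im}h=\pi$, leaving a loop around the cut $[i\pi/2,i\pi]$. The horizontal parts contribute $O(e^{(y-\pi)^2/2v})$.

On the loop write $h=i\pi/2+i\xi$ and $\eta=y-\pi/2$. The integrand becomes

$$
e^{\eta^2/2v}\,e^{-p/v}\,(-2\sin\xi)^a,\qquad p=\eta\xi-\xi^2/2.
$$

Since $\eta>\pi/2$, we may use $p$ as a coordinate near the cut $0\le\xi\le\pi/2$. Hankel's formula reads $\oint(-p)^ae^{-p/v}dp=\pm2\pi i\,v^{a+1}/\Gamma(-a)$. By Watson's lemma for loop integrals [8], it gives the leading term, so the loop contributes

$$
\frac{C_{a,y}+o(1)}{\Gamma(-a)}\;v^{a+1/2}\,e^{\eta^2/2v},\qquad C_{a,y}\ne0.
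$$

The factor $1/\Gamma(-a)$ vanishes only for $a=0,1,2,\dots$ This proves Eq. (10).

Now choose a unit vector $e$ with no zero coordinate and with $e\cdot Ae=-\delta<0$. Let $y$ be a multiple of $e$ so large that all $|y_i|>\pi$ and

$$
\sum_i(|y_i|-\pi/2)^2>(1-\delta^2/8)\,|y|^2 .
$$

Set $R=3|y|+3$. A solution on $(-\rho,\rho)^N$, with $\rho=\tanh(R+2)$, would imply Eq. (7) at $w=iy$. But $(\gamma_v*u_0)(iy)=\prod_iU_v(iy_i)$, so this contradicts Eq. (10). The radius $\rho$ depends on $\varepsilon$ only through its sign, and we take the larger of the two values.

*Part (b).* Place $n$ spins $\sigma_{i1},\dots,\sigma_{in}$ on each site, let $m_i$ be their average, and define

$$
W(\beta,h)=\frac1n\ln\sum_\sigma\exp\Big[n\Big(h\cdot m+\frac\beta2\,m\cdot Jm\Big)\Big]. \tag{11}
$$

Then $u=e^{nW}$ satisfies $\partial_\beta u=\frac1{2n}\nabla\cdot J\nabla u$, with initial value $\prod_i(2\cosh h_i)^n$. The Hessian of $W$ is positive definite and its gradient maps onto $(-1,1)^N$. Its Legendre transform therefore solves Eq. (1). From now on, $\mathcal G_{1/n}$ denotes this solution.

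Consider any solution whose field takes all values. Its Hessian is continuous and invertible, hence negative definite throughout. So $W$ is defined for all $h$, with $\nabla W\in(-1,1)^N$, and $u$ grows at most exponentially, locally uniformly in $t$. In Eq. (8), take the same Gaussian test function with $w$ real and $v>T$, and let the cutoff radius tend to infinity. This gives

$$
\gamma_{v-TA}*u(T,\cdot)=\gamma_v*u_0 .
$$

Gaussian convolution is injective on functions of exponential growth, so $u(T,\cdot)$ is determined. ∎

## III. Relation to earlier results

**Positive regulators.** The loop expansion is usually derived from a flow with a positive regulator [9]. For spin models one can obtain a positive matrix by shifting the diagonal of $J$, as noted in Refs. [6,10]. For Ising variables, the proof above shows exactly how large the shift must be.

**Corollary.** *Let $\varepsilon>0$, and let $J$ be real symmetric with an arbitrary diagonal. For Ising variables, Eq. (1) has a solution on $(-1,1)^N$ if and only if $J$ is positive semidefinite or $1/\varepsilon$ is an integer.*

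*Proof.* Part (a) used only that $A$ has a negative eigenvalue, and Eq. (11) works for any diagonal. If $J\succeq0$, let $W_0=\sum_i\ln2\cosh h_i$ and

$$
W(\beta,h)=\varepsilon\ln\mathbb E\,e^{W_0(h+\xi)/\varepsilon},
$$

where $\xi$ is centered Gaussian with covariance $\varepsilon\beta J$. Then $e^{W/\varepsilon}$ solves the linear equation. The Hessian of $W$ dominates an average of Hessians of $W_0$, so it is positive definite. Since $W_0$ is Lipschitz, $W-W_0$ is bounded in $h$, and the Legendre transform is attained for all $f\in(-1,1)^N$. ∎

A shift $J\to J+\lambda$ leaves the Ising model unchanged at $\varepsilon=1$. It changes the family, however. The one-loop term becomes $-\frac12\ln\det[1-L(J+\lambda)]$, which is no longer the one that defines RMF.

**Convolution powers.** Building larger spins from blocks of Ising spins, as in Eq. (11), goes back to Griffiths [11]. It is also classical that $\cosh^ah$, for $a\neq0$, is the Laplace transform of a positive measure only when $a$ is a positive integer (see Ref. [12] for the general problem). This rules out an interpretation of the other values of $\varepsilon$ as spin models. Theorem 1 rules out even a solution with no such interpretation.

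**The heat equation.** Kowalevski showed that the Taylor series in time for the heat equation can diverge for analytic data [13], and its Borel summability is characterized in Ref. [14]. For the backward heat equation, existence forces the data to be entire. Equation (5) has no such general property: $F(h_1+t)e^{h_2}$ solves $\partial_tu=\partial_1\partial_2u$ for every smooth $F$. Lemma 1 provides the directional estimate that replaces it. Detecting singularities with complex Gaussians is the idea of the Fourier–Bros–Iagolnitzer transform [15].

Theorem 1 does not exclude solutions on small sets of magnetizations, but Eq. (1) does not select one of them. On a ball, one can add to $u$ the function $t^{-1/2}\exp[-(e\cdot h-b)^2/(2t\,e\cdot Ae)]$, with $e\cdot Ae>0$ and $b$ large, without changing the initial condition.

## IV. The resummed entropy as an upper bound

Define $\ell(m)=m/\operatorname{artanh}m$, with $\ell(0)=1$. For $m\ne0$ one has $\ell(m)>1-m^2$.

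**Theorem 2.** *Consider Ising variables.*

*(a) At $f=0$, for every $c$, the sequence $\mathcal S_{\rm IM}+n(\mathcal S_{1/n}-\mathcal S_{\rm IM})$ is nondecreasing. Its first term is the exact entropy $\mathcal S$, and its limit is $\mathcal S^{\rm RMF}$.*

*(b) Let $P$ be any distribution on $\{\pm1\}^N$ with magnetizations $f\in(-1,1)^N$ and correlations $c$. Its entropy is at most $\mathcal R_\Lambda[f,c]$, where $\Lambda_i=\ell(f_i)$.*

*(c) For any $m\in(-1,1)$ and $0<\lambda<\ell(m)$, the bound with $\Lambda_i=\lambda$ fails for some $N$ and some $P$ whose magnetizations all equal $m$.*

*Proof.* (a) Let $X_i=n^{-1/2}\sum_{b=1}^n\sigma_{ib}$, where the spins are independent and uniform. At $f=0$ the field vanishes by symmetry, and Eq. (11) gives

$$
n(\mathcal G_{1/n}-\mathcal S_{\rm IM})=\psi_n(J),\qquad
\psi_n(J)=\ln\mathbb E\exp\sum_{i<j}J_{ij}X_iX_j. \tag{12}
$$

The function $x\mapsto\ln\cosh\sqrt x$ is concave and vanishes at $0$. Hence $\mathbb Ee^{tX_i}=\cosh^n(t/\sqrt n)$ increases with $n$ to $e^{t^2/2}$.

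Since $J$ has zero diagonal, the exponent in Eq. (12) is affine in each $X_i$. We may therefore replace the $X_i$, one at a time, by variables with a larger Laplace transform. This gives $\psi_n\le\psi_{n+1}$, and $\psi_n\le-\frac12\ln\det(1-J)$ on $\mathcal D_L$.

By the central limit theorem and Fatou's lemma, $\psi_n$ converges to this upper bound. By Dini's theorem, the convergence is uniform on a small ball around the minimizer in Eq. (4). For large $n$, the convex function $\psi_n(J)-\sum_{i<j} J_{ij}c_{ij}$ thus has its global minimum inside that ball, and the minima converge. Equation (2) concludes the proof.

(b) The same concavity gives $\ln\cosh(h+t)\le\ln\cosh h+mt+\frac12\ell(m)t^2$ for $m=\tanh h$. Let $Q$ be the product measure with magnetizations $f$. Then $\mathbb E_Qe^{t(\sigma_i-f_i)}\le e^{\Lambda_it^2/2}$.

For $J\in\mathcal D_\Lambda$, put $V=\sum_{i<j}J_{ij}(\sigma_i-f_i)(\sigma_j-f_j)$. Replacing the variables one at a time by Gaussians gives $\mathbb E_Qe^V\le\det(1-\Lambda J)^{-1/2}$. The entropy $S(P)$ then obeys

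$$
\mathcal S_{\rm IM}-S(P)=D_{\rm KL}(P\|Q)\ge\mathbb E_PV-\ln\mathbb E_Qe^V\ge\sum_{i<j}J_{ij}c_{ij}+\tfrac12\ln\det(1-\Lambda J).
$$

Optimizing over $J$ gives the bound.

(c) Choose $t$ with $1/\ell(m)<t<1/\lambda$. Since $ds/d(m^2)=-1/(2\ell(m))$, there is $m'$ slightly larger than $|m|$ such that

$$
s(m')>s(m)-\tfrac t2(m'^2-m^2).
$$

Let $P$ be the mixture, with mean $m$, of the two product measures with means $\pm m'$. Then $S(P)\ge Ns(m')$ and $c_{ij}=m'^2-m^2$. The trial couplings $J_{ij}=t/(N-1)$ give

$$
\mathcal R_\Lambda\le Ns(m)-\tfrac{Nt}2(m'^2-m^2)-\tfrac12\ln(1-t\lambda),
$$

which is smaller than $S(P)$ for large $N$. ∎

The correction has a physical meaning. In the Curie–Weiss model at magnetization $m$, the coupling $1/(1-m^2)$ is the spinodal, while $1/\ell(m)$ marks the onset of phase coexistence. RMF becomes a bound when the first is replaced by the second, at no extra computational cost.

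The ingredients of this proof are known. The single-spin inequality is due to Kearns and Saul [16], and comparison with Gaussians is standard for quadratic forms [17]. The closest entropy bound that we know is the log-determinant relaxation of Wainwright and Jordan [18]. Unlike that bound, $\mathcal R_\Lambda$ is exact for independent spins.

## V. Potts and other bounded variables

Let each site carry a variable in $\mathbb R^d$ with the same finite positive measure $\nu$. We assume that:

1. the support of $\nu$ is compact and is not contained in an affine hyperplane;
2. $\nu$ is invariant under a closed group of orthogonal maps that acts irreducibly on $\mathbb R^d$.

The second condition is automatic for $d=1$. Put $z(h)=\int e^{h\cdot\sigma}d\nu(\sigma)$ and $s(m)=\inf_h(\ln z(h)-h\cdot m)$. Equation (1) now refers to magnetizations in $\Omega$, the $N$-th power of the interior of the convex hull of the support. The matrix $J$ consists of $d\times d$ blocks, and its diagonal blocks vanish.

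For $q$-state Potts variables, $\nu$ is the counting measure on the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{q-1}$. Other gauges, including that of Ref. [6], differ by an affine change of variables. In the new variables this only adds to $g$ a term affine in $f$, so it does not affect existence.

**Theorem 3.** *Under assumptions 1 and 2, let $J\neq0$ and let $\varepsilon\ne0$ be real. The following statements are equivalent:*

*(i) Equation (1) has a solution on every open set with compact closure in $\Omega$, with $\beta_0$ allowed to depend on the set.*

*(ii) $F=z^{1/\varepsilon}$ extends to an entire function on $\mathbb C^d$.*

*For Potts variables, these hold if and only if $1/\varepsilon$ is a positive integer. There is then a solution on all of $\Omega$ for all $\beta\ge0$.*

*Proof.* Assume (i). The gradient of $\ln z$ is a diffeomorphism onto the interior of the convex hull. The argument of Sec. II A, with $\mathcal K$ a sufficiently large compact convex subset of $\Omega$, therefore solves Eq. (5) on any ball for a short time.

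*Step 1: a bound on one site.* Suppose that the block $A_{12}$ is nonzero. By irreducibility, the orbit of any nonzero vector spans $\mathbb R^d$. By compactness there is $\delta\in(0,1]$ such that, for every $y\in\mathbb R^d$, some group elements $O_1,O_2$ satisfy $|O_1y\cdot A_{12}O_2y|\ge\delta|y|^2$.

For $\omega=x+iy$, one of the two points

$$
(O_1\omega,\,O_2\omega,\,0,\dots,0),\qquad(O_1\omega,\,O_2\bar\omega,\,0,\dots,0)
$$

then satisfies the sign condition of Lemma 1. The function $U_v=\gamma_v*F$ is invariant under the group, satisfies $U_v(\bar\omega)=\overline{U_v(\omega)}$, and has $U_v(0)\to F(0)>0$. Taking the square root of Eq. (7), we obtain

$$
|U_v(x+iy)|\le Ce^{\alpha|y|^2/2v},\qquad\alpha=1-\delta^2/8<1. \tag{13}
$$

This holds on any bounded set, for $v\le v_0$. The constants $C$ and $v_0$ depend on the set, but $\alpha$ does not.

*Step 2: removing the exponential.* Fix $r>0$, and choose $b>r$ so large that $(b-r)^2\ge\alpha(b+1)^2+2$. We use Eq. (13) for $|x|\le r$ and $|y|\le b+1$.

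For fixed $x$, the function $\Psi(t,y)=U_{v_0-t}(x+iy)$ solves the forward heat equation $\partial_t\Psi=\frac12\Delta_y\Psi$ for $0\le t<v_0$. Let $|y_0|\le r$ and $0<T<v_0$. Apply Eq. (8) to $\Psi$, with $A=1$, with $\varphi_t=\gamma_{T-t}(y-y_0)$, and with a cutoff equal to $1$ for $|y|\le b$ and to $0$ for $|y|\ge b+1$. Since $v_0-t\ge T-t$, integration from $0$ to $T$ gives

$$
|\Psi(T,y_0)|\le C+C\int_0^T\xi^{-d/2-1}\exp\Big[\frac{\alpha(b+1)^2-(b-r)^2}{2\xi}\Big]d\xi .
$$

The exponential is at most $e^{-1/\xi}$, so the right side is bounded independently of $T$, $x$ and $y_0$.

The functions $U_v$ are thus uniformly bounded on $\{|x|<r,\ |y|<r\}$, and they converge to $F$ at real points. By Montel's theorem, $F$ extends holomorphically to this domain. Since $r$ is arbitrary, (ii) follows.

*The converse.* If $F$ is entire, then $|F|=|z|^{1/\varepsilon}$ off the zeros of $z$, by real-analytic continuation. The function $z$ has zeros. Otherwise it would be a pure exponential on each complex line, by Hadamard's theorem, contrary to assumption 1. Hence $\varepsilon>0$, and $F$ has exponential type.

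By Cauchy's estimates, $u=\sum_k(t/2)^k(\nabla\cdot A\nabla)^ku_0/k!$ converges and solves Eq. (5). On any given ball and for small $t$, it is positive and $\varepsilon\ln u$ has a positive definite Hessian. Reversing the Legendre transform of Sec. II A gives (i).

*Potts variables.* On the complex line through a vertex of the simplex, $z=e^\xi+(q-1)e^{-\xi/(q-1)}$, which has simple zeros. If $F$ is entire, then $F'/F=z'/(\varepsilon z)$ has residue $1/\varepsilon$ at such a zero, so $1/\varepsilon$ is a positive integer. Conversely, for $\varepsilon=1/n$, Eq. (11) with $n$ Potts variables per site gives a global solution. ∎

## VI. Large orders of the expansion in $\varepsilon$

We return to Ising variables. Although the family $\mathcal G_\varepsilon$ does not exist for general $\varepsilon$, Eqs. (1) and (2) determine the coefficients in Eq. (3) recursively, for $J\in\mathcal D_L$ and for all $c$. We say that a sequence $a_k$ *grows factorially* if $\limsup_k(|a_k|/k!)^{1/k}>0$.

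**Theorem 4.** *Let $N\ge2$ and $f\in(-1,1)^N$.*

*(a) $\mathcal G^{(k)}[f,J]$ grows factorially for Lebesgue-almost every $J\in\mathcal D_L$. So does $\mathcal S^{(k)}[f,c]$ for almost every $c$.*

*(b) If $f=0$ and $J\in\mathcal D_L$ has nonnegative entries, then $(-1)^{k-1}\mathcal G^{(k)}\ge0$ for all $k\ge1$. For odd $k$,*

$$
\mathcal G^{(k)}\ge\frac{4\,k!}{k+1}\Big(\frac4{\pi^2}\max_{i<j}J_{ij}\Big)^{k+1}.
$$

*(c) If $N=2$, $f=0$ and $0<|J_{12}|<1$, the Borel transform $\sum_{k\ge0}\mathcal G^{(k+1)}t^k/k!$ does not define a function analytic along the whole half-line $t\ge0$.*

At fixed $N$, the exact entropy is analytic near $c=0$, so its small-correlation expansion converges there. Part (a) shows that regrouping this convergent series by loops makes it diverge for almost all such $c$. Part (c) shows that the alternating signs in (b) do not ensure Borel summability.

Divergence is familiar for perturbative expansions [19], and has recently been argued for the derivative expansion of exact flow equations [20]. To exclude cancellations between diagrams, we use the fact that the coefficients have degree $O(k)$ in the couplings. This idea was used by Pérez-Marco for Birkhoff normal forms [21].

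### A. Factorial growth

Let $\kappa_m(f)$ be the cumulants of one spin, so that $\kappa_1=f$ and $\kappa_{m+1}=(1-f^2)\kappa_m'$. For each pair $i<j$, define the formal series

$$
B_{ij}(x)=\sum_{m\ge2}b^{ij}_mx^m,\qquad b^{ij}_m=\frac{\kappa_m(f_i)\kappa_m(f_j)}{m!}.
$$

Let $\tilde B_{ij}(y)=\sum_{m\ge2}\tilde b^{ij}_my^m$ be the formal stationary value of $B_{ij}(x)-xy$. The following lemma is proved in Appendix A.

**Lemma 2.** *Fix $f$, and regard $\mathcal S^{(k)}$ as a function of the RMF couplings $J\in\mathcal D_L$ associated with $c$. There are a constant $C$ and a polynomial $\Delta(J)$, without zeros in $\mathcal D_L$, such that $\Delta^k\mathcal G^{(k)}$ and $\Delta^k\mathcal S^{(k)}$ are polynomials of degree at most $Ck$ for all $k\ge2$. Moreover, for $k\geq 1$,*

$$
\mathcal G^{(k)}=\sum_{i<j}b^{ij}_{k+1}J_{ij}^{k+1}+O(J^{k+2}),\qquad
\mathcal S^{(k)}=\sum_{i<j}\tilde b^{ij}_{k+1}c_{ij}^{k+1}+O(c^{k+2}). \tag{14}
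$$

*Proof of Theorem 4(a).* The product formula for $\cosh$ gives, for $m\ge2$,

$$
\kappa_m(\tanh h)=-(m-1)!\sum_{\zeta\in i\pi(\mathbb Z+1/2)}(\zeta-h)^{-m}. \tag{15}
$$

Write $i\pi/2-\operatorname{artanh}f_j=r_je^{i\vartheta_j}$. The two nearest zeros dominate the sum, so

$$
\kappa_m(f_j)=-2(m-1)!\,r_j^{-m}\big(\cos m\vartheta_j+o(1)\big).
$$

By Dirichlet's approximation theorem, $\cos m\vartheta_1$ and $\cos m\vartheta_2$ both exceed $1/2$ for infinitely many $m$. Thus $b^{12}_m$ grows factorially. The series $B_{12}'$ and $-\tilde B_{12}'$ are compositional inverses, so $\tilde b^{12}_m$ grows factorially too, by Lemma 3 of Appendix B.

Since $c_{ij}=L_iL_jJ_{ij}+O(J^2)$, the coefficients of $J_{12}^{k+1}$ in the two polynomials of Lemma 2 are

$$
\Delta(0)^k\,b^{12}_{k+1}\qquad\text{and}\qquad\Delta(0)^k(L_1L_2)^{k+1}\,\tilde b^{12}_{k+1}.
$$

Both grow factorially. By Lemma 4 of Appendix B, so do the values of the polynomials at almost every $J$. The diffeomorphism between $J$ and $c$ preserves null sets. ∎

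*Proof of Theorem 4(b).* By Appendix A, the series $H=\sum_{k\ge0}\varepsilon^k\mathcal G^{(k+1)}$ is obtained by expanding Eq. (12) in $J$ and replacing $1/n$ by $\varepsilon$. In this cumulant expansion, each term is a product of couplings and of cumulants of the $X_i$, with a positive coefficient.

The odd cumulants of $X_i$ vanish. The cumulant of order $2m$ is $\varepsilon^{m-1}\kappa_{2m}(0)$, and $\kappa_{2m}(0)$ has the sign $(-1)^{m-1}$. Every Taylor coefficient of $(-1)^{k-1}\mathcal G^{(k)}$ is therefore nonnegative.

By the Perron–Frobenius theorem, $\|J\|<1$. The Taylor series then converges at $J$, because for $k\ge2$ the function $\mathcal G^{(k)}$ is a polynomial in the entries of $(1-J)^{-1}$ (Appendix A), and $\mathcal G^{(1)}=-\frac12\ln\det(1-J)$. We keep one term of Eq. (14) and use $|\kappa_{k+1}(0)|\ge2\,k!\,(2/\pi)^{k+1}$, which follows from Eq. (15) for odd $k$. ∎

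### B. Failure of Borel summability

*Proof of Theorem 4(c).* By flipping one spin, we may assume that $j=J_{12}$ lies in $(0,1)$. Write

$$
M(\xi)=\cosh^{1/\varepsilon}(\sqrt\varepsilon\,\xi)=\sum_m\mu_m\frac{\xi^m}{m!},
$$

where the $\mu_m$ are polynomials in $\varepsilon$. Let $\xi$ be a circular complex Gaussian with $\mathbb E|\xi|^2=j$. Equation (12) gives, as series in $j$,

$$
e^H=\sum_m\frac{j^m\mu_m^2}{m!}=\mathbb E\,|M(\xi)|^2 .
$$

The coefficient of $\varepsilon^k$ in $|M(\xi)|^2$ is $e^{\operatorname{Re}\xi^2}$ times an even polynomial in $\xi$ and $\bar\xi$. Its average is analytic for $|j|<1$, so the identity holds order by order in $\varepsilon$ on that whole range. With $\zeta=\sqrt\varepsilon\,\xi$, it says that $e^H$ is the Laplace expansion at $\zeta=0$ of

$$
\frac1{\pi j\varepsilon}\int_{\mathbb C}e^{-\Phi(\zeta)/\varepsilon}\,d^2\zeta,\qquad
\Phi(\zeta)=\frac{|\zeta|^2}j-\ln|\cosh\zeta|^2. \tag{16}
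$$

We have $\Phi\ge(1/j-1)|\zeta|^2$, so the origin is the unique global minimum and is nondegenerate. The function $\Phi$ is real-analytic away from the zeros of $\cosh$, where it tends to $+\infty$.

Let $V_t$ be the component of $\{\Phi<t\}$ that contains the origin. Let $t_*>0$ be the supremum of the $t$ for which $V_t$ contains no other critical point. This supremum is finite. Indeed, the minimum of $\Phi$ on the segment from $i\pi/2$ to $3i\pi/2$ is a critical point, by reflection symmetry, and it belongs to $V_t$ for large $t$.

For $0<t<t_*$, Morse theory shows that $V_t$ is a disc bounded by a regular level curve. The function

$$
T(t)=\frac d{dt}\operatorname{area}(V_t)=\oint_{\partial V_t}\frac{|d\zeta|}{|\nabla\Phi|}
$$

is real-analytic there. By the analytic Morse lemma, it also has a convergent expansion $\sum_kT_kt^k$ at $0$. Equation (16) gives $e^H=(\pi j)^{-1}\sum_kk!\,T_k\varepsilon^k$, so the Borel transform of $e^H$ is $T/(\pi j)$ on $[0,t_*)$.

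The boundary of $V_{t_*}$ contains a critical point $\zeta_*$, since otherwise $t_*$ could be increased. Near it, $|\nabla\Phi|\le C|\zeta-\zeta_*|$. As $t\uparrow t_*$, the distance $d_t$ from $\zeta_*$ to the curve $\partial V_t$ tends to zero, while the diameter of the curve stays bounded below. Hence

$$
T(t)\ge C^{-1}\ln(1/d_t)-O(1)\longrightarrow\infty .
$$

Suppose that the Borel transform of $H$ were holomorphic in a convex neighborhood of $[0,t_*]$, with derivative $\hat H$. Products of series correspond to convolutions of such derivatives. Thus $T'/(\pi j)=e^{\mathcal G^{(1)}}\sum_{r\ge1}\hat H^{*r}/r!$ would be holomorphic there, which contradicts the divergence of $T$. ∎

## VII. Conclusion

The flow equation behind RMF inference connects mean-field theory to the Ising or Potts model only through the discrete sequence $\varepsilon=1/n$, in which each variable is replaced by the average of $n$ copies. At other nonzero values of $\varepsilon$, the zeros of the single-site partition function become singularities, which a flow with indefinite couplings cannot accommodate.

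For Ising variables, the vanishing diagonal of $J$ has a second consequence. It allows the spins to be compared with Gaussians one at a time, which makes the RMF entropy an upper bound at zero magnetization. The bound holds at all magnetizations once $1-f_i^2$ is replaced by $f_i/\operatorname{artanh}f_i$. Higher orders may improve the approximation at first, but for almost all correlations they eventually diverge.

We have not determined the smallest cube on which Theorem 1(a) holds, nor whether the exceptional sets in Theorem 4(a) contain any nonzero point. The failure of Borel summability is proved here only for two spins at zero magnetization.

## Appendix A: Structure of the loop coefficients

We prove Lemma 2.

**Free energy.** Allow $J$ to have an arbitrary diagonal for the moment. Equation (1) determines a unique formal power series in $J$, whose coefficients are polynomials in $\varepsilon$. At $\varepsilon=1/n$ it is the Taylor series of the model (11), which satisfies

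$$
d\mathcal G_\varepsilon=\tfrac12\operatorname{Tr}\big[dJ\,(ff^T+\varepsilon\chi)\big] \tag{A1}
$$

for every symmetric variation $dJ$. Since this holds for infinitely many $\varepsilon$, it holds identically as a formal series.

Put $\chi_0=(L^{-1}-J)^{-1}$. For $k\ge1$, the coefficient of $\varepsilon^k$ in $\chi$ is $\chi_0P_k\chi_0$, where

$$
P_k=\sum_{r\geq1}\ \sum_{\substack{m_1+\dots+m_r=k\\ m_i\ge1}}(\nabla_f^2\mathcal G^{(m_1)})\,\chi_0\cdots\chi_0\,(\nabla_f^2\mathcal G^{(m_r)}). \tag{A2}
$$

Since $d\chi_0=\chi_0\,dJ\,\chi_0$, Eq. (A1) becomes $d\mathcal G^{(k+1)}=\frac12\operatorname{Tr}(P_k\,d\chi_0)$.

We claim that $\mathcal G^{(k+1)}$ is a polynomial of degree at most $3k$ in the entries of $\chi_0$, for $k\ge1$, with coefficients smooth in $f$. A derivative in $f$ or $J$ raises this degree by at most one, and $\nabla_f^2\mathcal G^{(1)}$ has degree at most two. By induction, $\nabla_f^2\mathcal G^{(m)}$ has degree at most $3m-1$ for $m\le k$. Then $P_k$ has degree at most $3k-1$, and integration proves the claim. The resulting rational functions satisfy the recursion throughout $\mathcal D_L$.

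Now restrict to zero diagonal. The first formula in Eq. (14) holds for $k=1$. If it holds up to $k$, the terms with $r\ge2$ in Eq. (A2) are $O(J^{k+2})$. For $i<j$ this gives

$$
\frac{\partial\mathcal G^{(k+1)}}{\partial J_{ij}}=L_iL_j\frac{\partial^2\mathcal G^{(k)}}{\partial f_i\partial f_j}+O(J^{k+2})=\frac{\kappa_{k+2}(f_i)\kappa_{k+2}(f_j)}{(k+1)!}J_{ij}^{k+1}+O(J^{k+2}),
$$

which is the formula at order $k+1$. The estimate $\mathcal G^{(k)}=O(J^{k+1})$ already appears in Ref. [6].

**Entropy.** Write $H=\sum_{m\ge0}\varepsilon^mH_m$, with $H_m=\mathcal G^{(m+1)}$. Let $\partial$ denote differentiation with respect to $(J_{ij})_{i<j}$. By Eq. (2), the series $\sum_{k\ge0}\varepsilon^k\mathcal S^{(k+1)}$ is the stationary value of $H-\sum_{i<j}J_{ij}c_{ij}$. The stationary point is $J+\sum_{k\ge1}\varepsilon^kJ_k$, where $J$ denotes the RMF couplings.

Let $K=\partial^2H_0(J)$, which is positive definite. Then

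$$
J_k=-K^{-1}\sum_{\substack{m+k_1+\dots+k_r=k\\(m,r)\ne(0,1)}}\frac1{r!}\,\partial^{r+1}H_m[J_{k_1},\dots,J_{k_r}].
$$

By induction, $J_k$ is a polynomial of degree at most $9k-4$ in the entries of $\chi_0$ and $K^{-1}$. Indeed, each term has $m\ge1$ or $r\ge2$, so its degree is at most

$$
1+(3m+r+1)+9(k-m)-4r=9k+2-6m-3r\le9k-4.
$$

Differentiating the stationary value with respect to $\varepsilon$ gives

$$
k\,\mathcal S^{(k+1)}=\sum_{m+k_1+\dots+k_r=k}\frac m{r!}\,\partial^rH_m[J_{k_1},\dots,J_{k_r}],
$$

which has degree at most $9k$. The entries of $\chi_0$ and $K^{-1}$ are rational in $J$, with a common denominator that does not vanish on $\mathcal D_L$. We take $\Delta$ to be its ninth power.

Finally, replace $(\varepsilon,J,c)$ by $(\varepsilon/\tau,\tau J,\tau c)$, and divide $H-\sum_{i<j} J_{ij}c_{ij}$ by $\tau^2$. By the first formula in Eq. (14), the result contains only nonnegative powers of $\tau$. At $\tau=0$ it equals

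$$
\sum_{i<j}\big[\varepsilon^{-2}B_{ij}(\varepsilon J_{ij})-J_{ij}c_{ij}\big].
$$

The quadratic part in $J$ is nondegenerate and independent of $\tau$. Taking the formal stationary value therefore commutes with setting $\tau=0$, and gives $\varepsilon^{-2}\sum_{i<j}\tilde B_{ij}(\varepsilon c_{ij})$. This is the second formula in Eq. (14). ∎

## Appendix B: Two lemmas on factorial growth

**Lemma 3.** *Consider a formal series with zero constant term and nonzero linear term. If its coefficients do not grow factorially, neither do those of its compositional inverse.*

*Proof.* After rescaling, the series is $y=x-\sum_{m\ge2}a_mx^m$. For every $\delta>0$ there is $C$ such that $|a_m|\le C\delta^{m-1}(m-1)!$.

Iterating $x=y+\sum_m a_mx^m$ expresses the coefficient of $y^n$ as a sum over plane rooted trees with $n$ leaves. Each internal vertex $v$ has $m_v\ge2$ children and carries a factor $a_{m_v}$. These trees have fewer than $2n$ vertices, so there are at most $16^n$ of them.

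If a tree has $r$ internal vertices, then $\sum_v(m_v-1)=n-1$, and hence $\prod_v(m_v-1)!\le(n-r)!$. Its weight is at most $C^r\delta^{n-1}(n-r)!\le e^C\delta^{n-1}n!$. The coefficient of $y^n$ is therefore at most $e^C16^n\delta^{n-1}n!$ in modulus, and $\delta$ is arbitrary. ∎

**Lemma 4.** *Let $Q_k$ be real polynomials on $\mathbb R^p$ of degree $O(k)$. If their largest coefficients, in modulus, grow factorially, then $Q_k(x)$ grows factorially for almost every $x$.*

*Proof.* Otherwise, by Egorov's theorem, $(|Q_k|/k!)^{1/k}\to0$ uniformly on a bounded set $E$ of positive measure. The inequality of Brudnyi and Ganzburg [22] states that, for a convex body $V\supset E$ and a polynomial $Q$,

$$
\sup_V|Q|\le\big(4p\,|V|/|E|\big)^{\deg Q}\,\sup_E|Q|.
$$

Take $V$ to contain $[-1,1]^p$. Expansion in Chebyshev polynomials bounds the coefficients of $Q$ by $C_p^{1+\deg Q}\sup_{[-1,1]^p}|Q|$. The largest coefficients of the $Q_k$ would then not grow factorially, which is a contradiction. ∎
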